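\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}

\title{Reconstructing $\mathrm{GF}(2)$ Circuits of Any Depth\\ from an Optimal Number of Rows per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solver that works through a long problem has to build on its own earlier answers. In the $\mathrm{GF}(2)$ reconstruction benchmark of Koplow, Galanti and Poggio, each step asks for one of $N=\binom{p}{d-1}$ monomials. Their recovery theorem finds one monomial when all earlier ones are supplied correctly. Iterating their decoder requires a batch size that grows with depth. We remove both the supplied prefix and the dependence on depth. For fixed degree and confidence, $\log_2N+O(1)$ rows per step recover the entire circuit in expected polynomial time, which is optimal up to the additive constant. For every degree with $d-1\le 3p/4$, we determine up to absolute constants how many rows and how much lookahead are needed, and attain both bounds in time polynomial in all parameters. At linear degree this takes $O(p)$ rows per step, while any one-step estimator needs $\Omega(p\log p)$ even with the true prefix. Finally, for every payload weight and label-noise rate $\eta$, there is a sharp threshold at $\log_2N/(1-h(\eta))$ rows per step. Above it, all but a bounded number of terms can be recovered at any depth. Below it, the accuracy of every estimator falls to chance exponentially fast in depth.
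\end{abstract}

\section{Introduction}

Long chains of reasoning are fragile because later steps use the results of earlier ones. A fixed error rate per step, however small, eventually defeats a solver that never revises its answers. It is therefore natural to ask how much evidence each step must provide for a solver to continue indefinitely.

The benchmark of \citet{kgp} makes this question precise. A circuit has $n$ hidden terms, each specified by a set of $s=d-1$ out of $p$ payload coordinates. Each step provides $K$ labeled rows, in which the new term is masked by a random XOR of the earlier terms. Their main theorem (Thm.~D.1, with Cor.~D.2) concerns a solver that is handed the earlier terms. It subtracts the mask and intersects the supports of the positive rows. When monomials fire on about half of the payloads, this recovers the next term with probability $1-\delta$ from $O(s\log(p/\delta))$ rows. The guarantee has three limitations:
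\begin{enumerate}[label=(\alph*)]
\item {\bf Prefix:} The earlier terms must be exactly right, and the labels must be noiseless.
\item {\bf Depth:} Each step fails with a fixed positive probability. Running the decoder on its own output raises the sample bound to $O(s\log(np/\delta))$ rows per step.
\item {\bf Efficiency:} A term carries only $\log_2N$ bits, where $N=\binom ps$. Even for one step, the bound exceeds this by a factor of at least $2-o(1)$ at fixed degree, and by a factor of order $\log p$ at linear degree.
\end{enumerate}

We address these limitations with the benchmark's sampler unchanged. The mask that hides the new term also checks the old ones, since a wrong prefix keeps making wrong predictions in later batches. A solver that keeps its uncertain decisions open can use those batches to settle them.

{\bf Contributions.\enspace} We prove three results for solvers that receive the batches and no prefix.
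\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We bound the probability of failing to recover the \emph{whole} circuit by an explicit quantity independent of $n$ (Thm.~\ref{thm:list}). At fixed degree and confidence, $K=\log_2N+O(1)$ suffices (Cor.~\ref{cor:fixed}).
\item For nearly balanced monomials of any degree, we recover all but the last $L$ terms in polynomial time once $K\gtrsim\log N$ and $K(L+1)\gtrsim s\log(p/\delta)$. Both conditions are necessary (Thm.~\ref{thm:all}).
\item We locate the exact number of rows per step at which depth-induced collapse becomes unavoidable, for every $p$, $d$, payload weight and noise rate (Thm.~\ref{thm:threshold}).
\end{enumerate}

\section{Related Work}

\textbf{One step as group testing.\enspace}
Once the mask is removed, a row is a group test on the zero coordinates of its payload, and the intersection decoder is the algorithm known as COMP. For fixed $s$, it is classical that exhaustive decoding needs only $(1+o(1))\log_2N$ tests; see the survey of \citet{ajs}, which also covers the definite-defectives rule. For growing $s$, exact non-adaptive recovery needs order $\min\{s\log p,\,p\}$ tests under the best design \citep{bps}. \citet{nwz} prove all-or-nothing transitions for random designs, and \citet{cghwz} give evidence that efficient algorithms lose a constant factor on them.

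These results concern one hidden set. Here there are arbitrarily many, each masking its successors, and we need a failure probability that does not accumulate. Our column decoder begins each step with the COMP and definite-defectives rules, and our lower bound on lookahead uses standard group-testing arguments.

\textbf{Tree codes and streaming compression.\enspace}
Correcting early decisions from later parity checks is the principle of sequential decoding \citep{fano,ps}. The closest work is that of \citet{cds}. They show that sequential random binning of two correlated sources achieves the Slepian--Wolf region with error exponentially small in the delay. \citet{sh} decode linear tree codes over the erasure channel by solving linear systems for the unresolved symbols.

The benchmark resembles a streaming Slepian--Wolf problem with one source for each possible payload. From \citet{cds} we take the classification of wrong candidates by the time at which each source first diverges, and the noiseless case of Thm.~\ref{thm:threshold}(a) is a many-source analogue of their result. From \citet{sh} we take the idea of keeping a linear system for a backlog of unknowns. In our problem, however, the number of sources can be exponential in $p$, and the labels are nonlinear in the unknown supports. Thms.~\ref{thm:list} and~\ref{thm:all} need arguments that are uniform in these parameters. The collapse to chance uses the second-moment argument of the leftover hash lemma \citep{ill}, in the spirit of \citet{yag}.

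\textbf{Reasoning with revision.\enspace}
The Diligent Learner of \citet{sss} models reasoning as search with backtracking, and the benchmark was built to measure its step-success probability. \citet{pa} study unrecoverable errors in long LLM executions. Our results quantify what revision can achieve on the benchmark when the data are the only check available.

\section{Theory and Guarantees}

This section defines the task and states the results. The proofs are in the appendices.

\subsection{Problem formulation}

{\bf Instances and batches.\enspace}
Fix integers $1\le s\le w<p$, where $s=d-1$, and put $N=\binom ps$. Let $V$ be the set of vectors in $\{0,1\}^p$ of weight $w$, with uniform measure $\mu$. For an $s$-set $S\subseteq[p]$, write $M_S(v)=\prod_{x\in S}v_x$. A circuit is a sequence $(S_1,\dots,S_n)$ of $s$-sets, drawn independently and uniformly unless stated otherwise. Batch $i$ consists of $K\ge1$ rows $(a,v,y)$ with
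\begin{equation}\label{eq:label}
y=M_{S_i}(v)\oplus\bigoplus_{j<i}a_jM_{S_j}(v)\oplus e .
\end{equation}
Here $a\in\{0,1\}^{i-1}$ is uniform, $v\sim\mu$ and $e\sim\mathrm{Bernoulli}(\eta)$, all independently and afresh for each row. For $\eta=0$ this is the step-$(i-1)$ sampler of \citet{kgp}. We take $\eta=0$ except in Thm.~\ref{thm:threshold}.

{\bf Firing probabilities.\enspace}
Let $\rho_k=\binom wk/\binom pk$ be the probability that $k$ given coordinates all equal $1$. Set
\[
\rho=\rho_s,\qquad \alpha=\frac{w-s}{p-s},\qquad q=2(\rho_s-\rho_{s+1})=2\rho(1-\alpha)>0 .
\]
The benchmark uses the weight $w^\star$ that brings $\rho$ closest to $1/2$. In this notation, the theorem of \citet{kgp} bounds the one-step failure probability by $(p-s)\alpha^t$, given the true prefix and $t\ge1$ positive rows.

{\bf Recovery with lookahead.\enspace}
A decoder sees batches $1,\dots,n$ and nothing else. It \emph{succeeds with lookahead $L$} if it outputs all of $S_1,\dots,S_{n-L}$ correctly. Lookahead $0$ means recovery of the whole circuit. An estimator that knows $S_1,\dots,S_{n-1}$ can simulate the first $n-1$ batches, so a guarantee with $L=0$ implies the same guarantee for the original one-step task.

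\subsection{Decoders: Construction and Guarantees}

{\bf Recovering the whole circuit.\enspace}
The \emph{list decoder} starts from the empty sequence. At step $i$ it extends each sequence on its list in all $N$ ways, and keeps the extensions that predict batch $i$ correctly. The true sequence is never removed. The expected number of wrong extensions of the true prefix that survive one batch is
\begin{equation}\label{eq:m}
m=\sum_{\ell=1}^{\min\{s,p-s\}}\binom s\ell\binom{p-s}\ell\,(1-2\rho+2\rho_{s+\ell})^K .
\end{equation}
This one-step quantity controls every depth.

\begin{theorem}[Depth-independent recovery]\label{thm:list}
Suppose that $\lambda:=(1-q)(1+m)+qN2^{-K}<1$. For every $n$, the final list consists of the true circuit alone with probability at least
\[
1-\frac{m}{1-\lambda}.
\]
The expected number of extensions tested is at most $nN\big(1+\frac m{1-\lambda}\big)$.
\end{theorem}

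\begin{corollary}[Optimal batch size at fixed degree]\label{cor:fixed}
For every $d\ge2$ and $\delta\in(0,1)$ there is a constant $C_{d,\delta}$ such that, for all $p\ge d$ and all $n$, if $w=w^\star$ and
\[
K\ge\log_2N+C_{d,\delta},
\]
then the list decoder recovers the whole circuit with probability at least $1-\delta$, in expected time polynomial in $n,p,K$. Conversely, $K\ge\log_2N+\log_2(1-\delta)$ is necessary even for one step with the true prefix.
\end{corollary}

{\bf Polynomial time at growing degree.\enspace}
When $s$ grows, we cannot afford to try all $N$ extensions. We instead view the circuit as an $n\times p$ binary matrix. Each label is an affine function of any one column when the other columns are fixed. The \emph{column decoder} of App.~\ref{app:all} uses this to solve for columns by Gaussian elimination, carrying a few unresolved columns from step to step. The number of unresolved columns becomes too large with probability only $e^{-\Omega(K)}$ per step. If $n/\delta$ is large enough for that risk to matter, then $N$ is polynomial in $n/\delta$ and the list decoder is affordable.

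\begin{theorem}[Optimal rows and lookahead]\label{thm:all}
There is an absolute constant $C$ for which the following holds whenever $\rho\in[\frac14,\frac34]$, $0<\delta\le\frac14$ and $0\le L<n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that
\begin{equation}\label{eq:cond}
K\ge C\ln N\qquad\text{and}\qquad K(L+1)\ge Cs\ln(p/\delta).
\end{equation}
Then a deterministic decoder succeeds with lookahead $L$ with probability at least $1-\delta$, for every fixed circuit. It runs in time $(npK/\delta)^{O(1)}$, with an absolute exponent.
\item Let $p\ge3$. If any decoder succeeds with lookahead $L$ on a random circuit with probability at least $1-\delta$, then $K(L+1)\ge\frac1{35}s\ln(p/\delta)$. This bound holds even if all terms other than $S_{n-L}$ are revealed. If no terms are revealed and $n\ge2L$, then also $K\ge\frac14\log_2N$.
\end{enumerate}
\end{theorem}

The weight $w^\star$ gives $\rho\in[\frac14,\frac34]$ whenever $s\le3p/4$ (Lem.~\ref{lem:rho}). With $L=0$, part (a) recovers the whole circuit from the same order of rows per step that \citet{kgp} use for one term. With $L=O(\log(p/\delta))$, it needs only $O(\log N)$ rows per step. For $s=\Theta(p)$ this is $O(p)$, whereas part (b) shows that a one-step estimator with the true prefix needs $\Omega(p\log p)$.

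{\bf The threshold for collapse.\enspace}
For fixed parameters we can identify the critical batch size exactly. Let $h$ be the binary entropy in bits.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix any $1\le s\le w<p$, $K\ge1$ and $\eta\in[0,\frac12)$, and put
\[
\Delta=K(1-h(\eta))-\log_2N .
\]
There are constants $A,c>0$, depending only on these parameters, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Delta>0$, then for all $n$ and $\delta\in(0,1)$, a decoder running in time $A(n/\delta)^A$ succeeds with lookahead $\lceil A\ln(2/\delta)\rceil$ with probability at least $1-\delta$.
\item If $\Delta<0$, then for all $j\le n$, every estimator based on all $n$ batches satisfies
\[
\Pr[\widehat S_j=S_j]\le\frac1N+Ae^{-cj}.
\]
\end{enumerate}
\end{theorem}

The threshold does not depend on $w$. For example, if $w=s$ and $\eta=0$, at most $K+1$ unmasked label vectors are possible for given payloads. A one-step estimator with the true prefix then succeeds with probability at most $(K+1)/N$. With lookahead, any $K>\log_2N$ suffices.

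\section{Consequences for the Benchmark}

The experiments of \citet{kgp} use $(p,d,K)=(12,4,32)$. Here $N=220$, $w^\star=10$, $\rho=6/11$ and $q=8/33$. The figures below are evaluations of proved bounds.

{\bf The intersection decoder.\enspace}
A row eliminates a given extraneous coordinate with probability $4/33$, and at least one of a given pair with probability $5/22$. By Bonferroni's inequality, one step with the true prefix fails with probability at least
\[
9(29/33)^{32}-36(17/22)^{32}>0.13 .
\]
The iterated decoder therefore completes $n$ steps with probability at most $0.87^n$.

{\bf The list decoder.\enspace}
We have $m=27(25/33)^{32}+108(6/11)^{32}+84(4/11)^{32}<0.00375$ and $\lambda<0.761$. On the same data, the list decoder recovers the entire circuit with probability above $0.984$ at every depth.

{\bf The critical batch size.\enspace}
Since $7<\log_2220<8$, eight noiseless rows per step suffice for recovery with bounded lookahead at any depth. With seven, every estimator without a supplied prefix collapses to chance.

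\section{Discussion}

In this benchmark, a solver needs about as many bits of evidence per step as one term contains. Depth adds nothing to this requirement if the solver can postpone or revise decisions.

The three theorems have different scopes. Thm.~\ref{thm:list} is explicit, but its running time contains the factor $N$. Thm.~\ref{thm:all} is polynomial in all parameters, but it assumes noiseless labels and its constant $C$ is large. Thm.~\ref{thm:threshold} is exact and allows noise, but its time exponent depends on the parameters, and it does not cover $\Delta=0$. We do not know whether the exact threshold can be approached in time polynomial in both $n$ and $p$ as the degree grows.

\appendix

\section{Deferred Lemmas and Proofs}

Write $Z$ for the set of zero coordinates of a payload. It is a uniform subset of $[p]$ of size $p-w$, and $M_S(v)=1$ exactly when $Z\cap S=\emptyset$. Put $\pi=(p-w)/p$.

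\begin{lemma}[Firing probabilities]\label{lem:rho}
We have $1-s\pi\le\rho\le\min\{(1-\pi)^s,\,1-s/p\}$ and $\rho_{s+\ell}\le\rho^{1+\ell/s}$. If $w=w^\star$, then $|\rho-\frac12|\le\frac s{2p}$. If in addition $s\le3p/4$, then $\rho\in[\frac14,\frac34]$.
\end{lemma}

\begin{proof}
The lower bound is a union bound. For $k\le w$, the factors of $\rho_k=\prod_{i<k}\frac{w-i}{p-i}$ decrease from $1-\pi$, and $\rho_k=0$ for $k>w$. This gives $\rho\le(1-\pi)^s$ and the bound on $\rho_{s+\ell}$.

As the weight runs from $s-1$ to $p$, the value of $\rho$ rises from $0$ to $1$ in increments $\binom w{s-1}/\binom ps\le s/p$, and it equals $1-s/p$ at weight $p-1$. Hence $\rho\le1-s/p$, and some admissible weight has $|\rho-\frac12|\le\frac s{2p}$. This gives the last claim for $s\le p/2$. For $p/2<s\le3p/4$, the weight $p-1$ has $\rho\in[\frac14,\frac12)$.
\end{proof}

The \emph{profile} of a candidate sequence $T=(T_1,T_2,\dots)$ is the chain $V=U_0\supseteq U_1\supseteq\cdots$ given by
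\[
U_i=\{v\in V: M_{T_j}(v)=M_{S_j}(v)\text{ for all }j\le i\}.
\]

\begin{lemma}[Later rows test earlier terms]\label{lem:agree}
Fix the circuit, a candidate $T$, and the payload $v$ of a row in batch $i$. The prediction of $T$ equals the noiseless label always if $v\in U_i$, never if $v\in U_{i-1}\setminus U_i$, and with probability $\frac12$ over $a$ if $v\notin U_{i-1}$. If $T_j\ne S_j$ for some $j\le i$, then $\mu(U_i)\le1-q$.
\end{lemma}

\begin{proof}
Let $\xi_j=M_{T_j}(v)\oplus M_{S_j}(v)$. The prediction and the noiseless label differ by $\xi_i\oplus\bigoplus_{j<i}a_j\xi_j$, which gives the three cases. If $|T_j\setminus S_j|=\ell\ge1$, the two monomials differ with probability $2(\rho-\rho_{s+\ell})\ge q$. This also verifies \eqref{eq:m}.
\end{proof}

For $U\subseteq V$, let $\nu_U(S)$ be the number of $s$-sets $T$ with $M_T=M_S$ on $U$. Since $q>0$, we have $\nu_V(S)=1$.

\begin{lemma}[Information in a set of payloads]\label{lem:shearer}
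For a uniform $s$-set $S$ and every $U\subseteq V$,
\[
\E\log_2\big(\nu_U(S)/N\big)\le-\mu(U)\log_2N .
\]
\end{lemma}

\begin{proof}
The left side is $-H(M_S|_U)$, where $H$ is Shannon entropy. Shearer's inequality \citep{cgfs} says that if a family of index sets covers each coordinate of a finite random vector at least $r$ times, then the entropies of the corresponding subvectors sum to at least $r$ times the entropy of the vector. Apply it to $(M_S(v))_{v\in V}$, which has entropy $\log_2N$, and to the $p!$ images of $U$ under coordinate permutations. Permutations act transitively on $V$, so each $v$ is covered $p!\,\mu(U)$ times. They preserve the law of $S$, so each subvector has entropy $H(M_S|_U)$.
\end{proof}

\section{The Whole Circuit can be Recovered at Any Depth}

\begin{proof}[Proof of Thm.~\ref{thm:list}]
Let $\chi_S(v)=(-1)^{M_S(v)}$. Condition on the first $i-1$ terms and batches, and consider a listed sequence with $U_{i-1}=U$. By Lem.~\ref{lem:agree}, its expected number of surviving extensions is
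\[
F(U)=N\,\E\prod_{k=1}^K\frac{1+\mathbf 1_U(v_k)\chi_S(v_k)\chi_T(v_k)}2,
\]
where $S,T$ are independent uniform $s$-sets and $v_1,\dots,v_K$ are independent payloads. Expanding the product gives
\[
F(U)=N2^{-K}\sum_{R\subseteq[K]}\E\Big[\phi_R\prod_{k\in R}\mathbf 1_U(v_k)\Big],
\qquad
\phi_R=\Big(\E_S\prod_{k\in R}\chi_S(v_k)\Big)^2\ge0 .
\]
The function $\phi_R$ is unchanged when one coordinate permutation is applied to all payloads. By transitivity, $\E[\phi_R\mid v_k]$ does not depend on $v_k$. For $R\neq\emptyset$, dropping all indicators but one therefore bounds the summand by $\mu(U)\,\E\phi_R$. The empty set contributes $N2^{-K}$, and $F(V)=1+m$. Thus
\[
F(U)\le N2^{-K}+\mu(U)\,\big(1+m-N2^{-K}\big),
\]
and the bracket is nonnegative because every $\phi_R$ is. A wrong sequence has $\mu(U)\le1-q$, so $F(U)\le\lambda$.

Let $m_i$ be the expected number of wrong sequences after step $i$. Then $m_0=0$ and $m_i\le m+\lambda m_{i-1}$, so $m_i\le m/(1-\lambda)$ for all $i$. Markov's inequality gives the success probability. Step $i$ tests $N(1+m_{i-1})$ extensions in expectation.
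\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:fixed}]
Fix $s$ and a small $\varepsilon>0$. For large $p$, Lem.~\ref{lem:rho} gives $q\ge2\rho\pi\ge2\rho(1-\rho)/s\ge1/(4s)$ and
\[
1-2\rho+2\rho_{s+\ell}\le2^{-\ell/s}\big(1+O_s(1/p)\big).
\]
Take $K=\lceil s\log_2(p/\varepsilon)\rceil$. For $p\ge p_0(s,\varepsilon)$, the $K$th power of the right side is at most $2(\varepsilon/p)^\ell$. Hence $m\le2((1+\varepsilon)^s-1)$ and $N2^{-K}\le\varepsilon^s$. Since $1-\lambda\ge q-m-N2^{-K}$, a sufficiently small $\varepsilon=\varepsilon(s,\delta)$ gives $\lambda<1$ and $m/(1-\lambda)\le\delta$. Increasing $K$ preserves both inequalities. As $N\ge(p/s)^s$, our choice satisfies $K\le\log_2N+O_{s,\delta}(1)$.

For each of the finitely many $p<p_0$, we have $m\to0$ and $\lambda\to1-q$ as $K\to\infty$. Enlarging $C_{d,\delta}$ covers these cases. The running time is polynomial because $N\le p^s$.

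For the converse, fix the inputs, the prefix and the estimator's randomness. There are at most $2^K$ label vectors, so the estimator is correct for at most $2^K$ of the $N$ equally likely supports.
\end{proof}

\section{Recovery Takes Polynomial Time at Growing Degree}\label{app:all}

Throughout this section $\rho\in[\frac14,\frac34]$. Put
\[
\Gamma=s\ln(ep/s),\qquad \kappa=K/s,\qquad b=\lceil s/36\rceil,\qquad c=10^{-5}.
\]
Lem.~\ref{lem:rho} gives $\frac14\le s\pi\le\frac32$, $\pi\le\frac34$ and $p\ge4s/3$. The standard binomial estimates then give
\[
\sum_{k\le s}\binom pk\le e^\Gamma,\qquad s\le\Gamma\le5\ln N .
\]
For the upper bounds, the circuit is fixed and $K\ge C\ln N$. Thus $\Gamma\le5K/C$ and $\kappa\ge C/5$. We take the absolute constant $C$ large enough for each of the finitely many estimates below.

\begin{lemma}[Isolating a coordinate]\label{lem:isolate}
Let $x\in[p]$, let $T$ be an $s$-set, and let $E\subseteq[p]$ satisfy $|E\setminus\{x\}|\le s/12$. The event
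\[
I(x,T,E)=\big\{x\in Z,\ (Z\setminus\{x\})\cap(T\cup E)=\emptyset\big\}
\]
has probability at least $1/(32s)$. The size condition holds whenever $|E\setminus\{x\}|\le3(b-1)$.
\end{lemma}

\begin{proof}
Choose an $s$-set $T'\supseteq T\setminus\{x\}$ with $x\notin T'$. Then $\Pr[x\in Z,\ Z\cap T'=\emptyset]=\rho\frac{p-w}{p-s}\ge\pi/4$. For each $x'\ne x$ we have $\Pr[x,x'\in Z]\le\pi^2$. The probability of $I(x,T,E)$ is therefore at least $\pi(\frac14-\frac{s\pi}{12})\ge\frac\pi8\ge\frac1{32s}$. The last claim follows from $b-1<s/36$.
\end{proof}

{\bf The column decoder.\enspace}
Let $\theta_{j,x}=\mathbf 1\{x\notin S_j\}$. With the convention $a_i=1$, a row of batch $i$ satisfies
\begin{equation}\label{eq:multi}
y=\bigoplus_{j\le i}a_j\prod_{x\in Z}\theta_{j,x}.
\end{equation}
For each column $x$, the decoder keeps a linear system over $\mathrm{GF}(2)$ in the entries of that column. At the start of step $i$ it appends the unknown $\theta_{i,x}$. A column is \emph{closed} if its system has a unique solution, and \emph{open} otherwise. Let $O_i$ be the set of open columns at the end of step $i$, with $O_0=\emptyset$. The decoder takes three disjoint groups of $K'=\lfloor K/3\rfloor$ rows from batch $i$ and reads the rows in order.
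\begin{itemize}[leftmargin=*]
\item \emph{Group 1.} If $Z\cap O_{i-1}=\emptyset$, compute the mask and subtract it. If the result is $1$, add the equation $\theta_{i,x}=1$ for each $x\in Z$.
\item \emph{Groups 2 and 3.} If $Z$ contains exactly one open column, substitute the other columns into \eqref{eq:multi}. Add the resulting linear equation to the system of the open column.
\end{itemize}
At the end it outputs all entries determined by the systems. Every equation added is true, and Gaussian elimination implements the procedure in time $(npK)^{O(1)}$.

\begin{lemma}[Column decoding]\label{lem:column}
The column decoder succeeds with lookahead $L$ except with probability at most $3ne^{-cK}+2pe^{-c\kappa(L+1)}$.
\end{lemma}

\begin{proof}
For the analysis, call each of the following events a \emph{breakdown} at step $i$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item after group 1, at least $b$ columns outside $O_{i-1}\cup S_i$ are open;
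\item after group 2, at least $b$ columns in $S_i\setminus O_{i-1}$ are open;
\item after group 3, $|O_i|\ge b$.
\end{enumerate}
We show that each is the first breakdown with probability at most $e^{-cK}$. In doing so we may assume $|O_{i-1}|\le b-1$.

\emph{Type (i).} Condition on the earlier steps, and fix a $b$-set $B$ disjoint from $O_{i-1}\cup S_i$. The events $I(x,S_i,O_{i-1}\cup B)$ for $x\in B$ are disjoint, and each closes its column $x$. By Lem.~\ref{lem:isolate}, all of $B$ stays open with probability at most $e^{-K'b/(32s)}$. A union bound over $B$ gives $e^{\Gamma-K'/1152}\le e^{-cK}$.

\emph{Type (ii).} Condition also on group 1, with no breakdown so far. Let $E$ consist of $O_{i-1}$ and the open columns outside $S_i$, so $|E|\le2(b-1)$. Fix a $b$-set $B\subseteq S_i\setminus O_{i-1}$. The events $I(x,S_i,E)$ for $x\in B$ are disjoint. On such an event, all other columns in $Z$ are closed, and $\theta_{i,x}$ has coefficient $1$ in \eqref{eq:multi}. The earlier entries of column $x$ are known, so the row closes it. The same union bound applies.

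\emph{Progress in group 3.} Before any breakdown, the set $O$ of open columns during group 3 has size at most $3(b-1)$. Call a row \emph{productive} for $x\in O$ if it lowers the dimension of the solution space of column $x$. Given the past, choose a nonzero vector $\xi$ in the kernel of that column's system. Let $j$ be the least index with $\xi_j=1$.

On $I(x,S_j,O)$, the row adds an equation for column $x$ whose $j$th coefficient is $a_j$. The inner product of its coefficient vector with $\xi$ is a fair bit if $j<i$, and equals $1$ if $j=i$. So the row is productive for $x$ with conditional probability at least $1/(64s)$. No row is productive for two columns.

\emph{Ages.} The \emph{age} of $x\in O_i$ is the largest $t$ with $x\in O_{i-t+1}\cap\dots\cap O_i$. Such a column was closed after step $i-t$ and has since gained $t$ unknowns. It has therefore had at most $t$ productive rows in these $t$ steps. It was also open throughout them, because a column cannot reopen within a step.

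Fix a set $B$ and positive integers $t_x\le i$ for $x\in B$. Let $\mathcal E$ be the event that no breakdown precedes group 3 of step $i$, and that each $x\in B$ lies in $O_i$ with age $t_x$. For $l\le i$, put $B_l=\{x\in B:l>i-t_x\}$. For each row $r$ in group 3 of step $l$, define $Q_r$ as follows. Set $Q_r=0$ if a breakdown has occurred or a column of $B_l$ is closed just before the row. Otherwise, set $Q_r=e^{-1}$ if the row is productive for a column of $B_l$, and $Q_r=1$ if not. The preceding estimate gives
\[
\E[Q_r\mid\text{past}]\le\exp\big(-|B_l|/(128s)\big).
\]
We have $\sum_l|B_l|=\sum_xt_x$, and on $\mathcal E$ we have $\prod_rQ_r\ge\exp(-\sum_xt_x)$. Markov's inequality yields
\begin{equation}\label{eq:ages}
\Pr[\mathcal E]\le\prod_{x\in B}\zeta^{t_x},\qquad \zeta:=e^{1-K'/(128s)}\le\tfrac12e^{-\kappa/1000}.
\end{equation}

\emph{Type (iii).} Sum \eqref{eq:ages} over all $b$-sets $B$ and all ages. The result is at most $e^\Gamma(2\zeta)^b\le e^{\Gamma-K/36000}\le e^{-cK}$.

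A breakdown thus occurs with probability at most $3ne^{-cK}$. By \eqref{eq:ages} with $|B|=1$, the probability that none occurs but some column of $O_n$ has age above $L$ is at most $2p\zeta^{L+1}$. Outside these events, each column was closed at the end of some step $i\ge n-L$, so its first $n-L$ entries are determined.
\end{proof}

\begin{lemma}[List decoding at growing degree]\label{lem:biglist}
After step $i$ of the list decoder, the expected number of listed sequences whose first error is at step $i-t+1$ is at most $2e^{\Gamma-c\kappa t}$.
\end{lemma}

\begin{proof}
Renumber the last $t$ steps as $1,\dots,t$. For a candidate $T$ with $T_1\ne S_1$, let $D_l=\bigcup_{j\le l}(S_j\triangle T_j)$ and $d_l=\min\{|D_l|,b\}\ge1$.

Choose $B\subseteq D_l$ of size $d_l$. For $x\in B$, pick $j\le l$ with $x\in S_j\triangle T_j$, and let $T^x$ be whichever of $S_j,T_j$ omits $x$. On $I(x,T^x,B)$ exactly one of these two monomials fires, so $v\notin U_l$. These events are disjoint, and hence $1-\mu(U_l)\ge d_l/(32s)$. By Lem.~\ref{lem:agree}, $T$ passes a row of batch $l$ with probability at most $(1+\mu(U_l))/2$. It survives with probability at most
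\[
\prod_{l=1}^te^{-\kappa d_l/64}\le e^{-\kappa t/128}\prod_{l=1}^te^{-\kappa d_l/128}.
\]

We sum the last product over the candidates for which $|D_l|<b$ holds exactly for $l\le r$, where $0\le r\le t$. Each step after $r$ contributes a factor of at most $Ne^{-\kappa b/128}\le\frac12$. The first $r$ terms are determined by $D_r$ together with, for each $x\in D_r$, the set of steps $l\le r$ with $x\in S_l\triangle T_l$. If $x$ lies in exactly $t_x$ of the sets $D_1,\dots,D_r$, there are at most $2^{t_x-1}$ choices for this set of steps. Also $\sum_{l\le r}d_l=\sum_xt_x$. The first $r$ steps therefore contribute at most
\[
\sum_{k<b}\binom pk\Big(\sum_{u\ge1}2^{u-1}e^{-\kappa u/128}\Big)^k\le e^\Gamma .
\]
Summing $e^\Gamma2^{-(t-r)}$ over $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:all}(a)]
For large $C$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:Lbig}
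e^{c\kappa(L+1)}\ge(p/\delta)^4\ge16/\delta^2 .
\end{equation}
In particular, the second error term in Lem.~\ref{lem:column} is at most $\delta/4$. If $3ne^{-cK}\le\delta/4$, the column decoder suffices.

Otherwise $N\le e^\Gamma\le e^{cK}<12n/\delta$. Run the list decoder, and give up if the list sizes sum to more than $12ne^\Gamma/\delta$. This takes time $(npK/\delta)^{O(1)}$. By Lem.~\ref{lem:biglist}, each list has expected size at most $3e^\Gamma$, so we give up with probability at most $\delta/4$.

Let $L_0\ge0$ be the least integer with $4e^{\Gamma-c\kappa(L_0+1)}\le\delta/4$. Summing Lem.~\ref{lem:biglist} over $t>L_0$ shows that, except with probability $\delta/4$, every sequence on the final list is correct apart from its last $L_0$ terms. If $L_0\le L$, output any listed sequence.

Suppose instead that $L_0\ge L+1$. By \eqref{eq:Lbig} and the minimality of $L_0$,
\[
16/\delta^2\le e^{c\kappa L_0}<16e^\Gamma/\delta .
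\]
Hence $\delta>e^{-\Gamma}$ and $e^{c\kappa L_0}<16e^{2\Gamma}\le e^{cK}$. It follows that $L_0\le s$ and $3L_0e^{-cK}\le e^{-\Gamma}/4\le\delta/4$.

Take the first $\max\{n-L_0,0\}$ terms from a listed sequence, subtract their contributions from the remaining batches, and run the column decoder on those batches. Give up if a system becomes inconsistent. Subtracting the true terms would produce an instance of depth at most $L_0$, on which Lem.~\ref{lem:column} gives failure probability at most $\delta/2$. Our procedure coincides with that one unless the list stage fails. A union bound gives total failure probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:all}(b)]
Reveal every term except $S=S_{n-L}$. Only $r=K(L+1)$ rows can depend on $S$, and we also reveal $M_S$ on their payloads. The posterior of $S$ is then uniform on the consistent $s$-sets. So $\delta$ is at least half the probability that a second consistent set exists. We derive three bounds.

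First, counting label vectors gives $2^r\ge3N/4$. Thus $s\ln(p/s)\le\ln N\le2r$.

Second, fix $x\in S$ and $x'\notin S$. Exchanging them gives a consistent set if $v_x=v_{x'}$ in every row. For $p\ge3$,
\[
\Pr[v_x\ne v_{x'}]=\frac{2w(p-w)}{p(p-1)}\le\min\Big\{\frac23,\frac3s\Big\}.
\]
Since $1-u\ge e^{-2u}$ on $[0,\frac34]$, we get $\delta\ge\frac12e^{-6r/s}$. As $\delta\le\frac14$, this gives $s\ln(8/\delta)\le5s\ln\frac1{2\delta}\le30r$.

Third, a given coordinate equals $1$ in all $r$ rows with probability $\beta=(1-\pi)^r\ge e^{-3r/s}$. These events are pairwise negatively correlated. By Chebyshev's inequality, a given set of $k$ coordinates contains no such coordinate with probability at most $1/(k\beta)$. Since $p-s\ge s/3$, both $S$ and its complement contain one with probability at least $1-4/(s\beta)$. Exchanging these two coordinates gives a consistent set. So $\delta\le\frac14$ forces $s\beta\le8$, and $s\ln(s/8)\le3r$.

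Adding the three bounds gives $s\ln(p/\delta)\le35r$.

Finally, if no terms are revealed, counting label vectors gives $2^{nK}\ge\frac34N^{n-L}$. For $n\ge2L$ this implies $2K\ge K+1\ge\frac12\log_2N$.
\end{proof}

\section{Collapse has a Sharp Threshold}

Fix the parameters of Thm.~\ref{thm:threshold}, with $\Delta\ne0$, and let $J=|V|$. In this section, $A$ and $c$ denote positive constants that depend only on these parameters and may change between occurrences. Write $S=(S_1,\dots,S_n)$.

For a candidate $T$ of length $n$, let $\Lambda(T)$ be the product over all rows of a factor $2(1-\eta)$ if $T$ predicts the observed label and $2\eta$ if it does not. This is the likelihood of $T$ relative to uniformly random labels. Denote the factor of a row under the true circuit by $\omega$. It depends only on the noise bit, and $\E\log_2\omega=1-h(\eta)$.

\begin{lemma}[Likelihoods on either side of the threshold]\label{lem:profiles}
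\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\Delta>0$ and $1\le t\le n$. With probability at least $1-Ae^{-ct}$, every $T$ whose first error is at step $n-t+1$ has $\Lambda(T)<\Lambda(S)$.
\item Let $\Delta<0$. Draw $T$ from the posterior given the $n$ batches, conditionally independently of $S$. Then $\varepsilon_n:=\Pr[U_n\ne\emptyset]\le Ae^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by the circuit, the payloads and the noise bits. The address bits are independent of $\mathcal G$. For $U\subseteq V$, define
\[
X_i(U)=\log_2\frac{\nu_U(S_i)}N+\sum_{\text{rows of batch $i$ with }v\in U}\log_2\omega .
\]
For each $U$, these variables are $\mathcal G$-measurable, bounded, and i.i.d.\ in $i$. (If $\eta=0$, then $\omega=2$ almost surely.) By Lem.~\ref{lem:shearer}, $\E X_i(U)\le\mu(U)\Delta$, with equality for $U=V$.

Condition on $\mathcal G$ and fix a profile $\mathbf U=(U_i)$. At most $\prod_i\nu_{U_i}(S_i)$ candidates have this profile. For each of them the row factors are independent. By Lem.~\ref{lem:agree}, a factor in batch $i$ equals $\omega$ if $v\in U_i$, has mean $1$ if $v\notin U_{i-1}$, and is at most $2$ otherwise. The last case occurs in at most $J$ batches, because it requires $U_i\ne U_{i-1}$. Therefore
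\begin{equation}\label{eq:profile}
\E\Big[N^{-n}\!\!\sum_{T\text{ with profile }\mathbf U}\!\!\Lambda(T)\,\Big|\,\mathcal G\Big]\le2^{JK+\sum_iX_i(U_i)},
\qquad
N^{-n}\Lambda(S)=2^{\sum_iX_i(V)} .
\end{equation}

Put $\epsilon=|\Delta|/(2J(J+2))$. Let $G_t\in\mathcal G$ be the event that, for every $U\subseteq V$ and every subinterval of the last $t$ steps, the sum of $X_i(U)$ over that subinterval is within $\epsilon t$ of its mean. Hoeffding's inequality and a union bound over at most $2^Jt^2$ choices give $\Pr[G_t^c]\le Ae^{-ct}$. A profile has at most $J+1$ intervals of constancy. So on $G_t$, every profile satisfies
\begin{equation}\label{eq:typical}
\sum_{i>n-t}X_i(U_i)\le\Delta\sum_{i>n-t}\mu(U_i)+(J+1)\epsilon t,
\qquad
\sum_{i>n-t}X_i(V)\ge(\Delta-\epsilon)t .
\end{equation}
There are at most $(t+1)^J$ profiles with $U_{n-t}=V$, since a profile is determined by the step, if any, at which each payload leaves it.

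(a) The relevant profiles have $U_{n-t}=V$ and $\mu(U_i)\le1-1/J$ for $i>n-t$. By \eqref{eq:profile} and \eqref{eq:typical}, on $G_t$ the sum of $\Lambda(T)/\Lambda(S)$ over the relevant $T$ has conditional expectation at most $(t+1)^J2^{JK-t\Delta/(2J)}$. Markov's inequality proves the claim.

(b) Let $\bar\Lambda=N^{-n}\sum_T\Lambda(T)$, and let $\bar\Lambda'$ be the part of this sum with $U_n\ne\emptyset$. Then $\varepsilon_n=\E[\bar\Lambda'/\bar\Lambda]$. Put $\tau=2^{-n|\Delta|/(4J)}$. The profiles counted by $\bar\Lambda'$ have $\mu(U_i)\ge1/J$ for all $i$, so \eqref{eq:profile} and \eqref{eq:typical} with $t=n$ give
\[
\E[\mathbf 1_{G_n}\bar\Lambda']\le(n+1)^J2^{JK}\tau^2 .
\]
Given the inputs, $\bar\Lambda$ is the density of the labels with respect to the uniform law. Hence $\Pr[\bar\Lambda\le\tau]\le\tau$, and
\[
\varepsilon_n\le\Pr[G_n^c]+\tau+(n+1)^J2^{JK}\tau\le Ae^{-cn}. \qedhere
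\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:threshold}(a)]
Fix a window length $W$ and decide the terms in order. At step $j$, put $n'=\min\{j+W-1,n\}$. Among the extensions of the decided prefix to length $n'$, find one that maximizes the likelihood of the first $n'$ batches, and keep its $j$th term.

If the first wrong decision is at step $j$, then the exceptional event of Lem.~\ref{lem:profiles}(a) occurs at length $n'$ with $t=\min\{W,n-j+1\}$. An error among the first $n-L$ terms thus has probability at most
\[
nAe^{-cW}+\sum_{t>L}Ae^{-ct}.
\]
This is at most $\delta$ for suitable $W=O(\ln(2n/\delta))$ and $L=O(\ln(2/\delta))$. The decoder examines at most $nN^W$ candidates, which is polynomial in $n/\delta$. Comparing likelihoods only requires counting mispredicted rows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:threshold}(b)]
Fix $j$. For $j-1\le i\le n$, let $\mathcal H_i$ be the joint law of $S_j$ and the data after all labels in batches $i+1,\dots,n$ are replaced by independent fair bits. Then $\mathcal H_n$ is the true law. Under $\mathcal H_{j-1}$ the data are independent of $S_j$, so every estimator succeeds with probability at most $1/N$. We bound the total variation distance between $\mathcal H_i$ and $\mathcal H_{i+1}$. Batches after $i+1$ are independent of everything else under both laws and can be ignored.

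Write $(a^k,v^k,y^k)_{k\le K}$ for batch $i+1$. Let $\mathcal F$ be generated by the first $i$ batches and the new inputs $(a^k,v^k)$. For an $s$-set $B$ and a nonempty $R\subseteq[K]$, put
\[
\psi_{B,R}=\E\Big[\mathbf 1\{S_j=B\}\,(-1)^{\sum_{k\in R}y^k}\,\Big|\,\mathcal F\Big].
\]
By Fourier inversion on $\{0,1\}^K$, the distance is at most $\sum_{B}\sum_{R\ne\emptyset}\E|\psi_{B,R}|$.

Express $\psi_{B,R}^2$ using two conditionally independent draws $S,T$ from the posterior of the first $i$ terms, each with its own fresh next term and noise bits. This pair is independent of the new inputs and has the law in Lem.~\ref{lem:profiles}(b). In the resulting product, the new address bits appear only through
\[
\prod_{k\in R}(-1)^{\sum_{l\le i}a^k_l\,(M_{S_l}(v^k)+M_{T_l}(v^k))}.
\]
Its average over these bits is zero unless $v^k\in U_i$ for every $k\in R$, which requires $U_i\ne\emptyset$. All other factors have absolute value at most $1$. Hence $\E\psi_{B,R}^2\le\varepsilon_i$, where $\varepsilon_0=1$.

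By the Cauchy--Schwarz and triangle inequalities, the distance between $\mathcal H_{j-1}$ and $\mathcal H_n$ is at most
\[
N2^K\sum_{i\ge j-1}\sqrt{\varepsilon_i}\le Ae^{-cj}. \qedhere
\]
\end{proof}

\end{document}
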